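# Forward Super-Resolution at Any Depth: Learning Hierarchical Generative Models in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li proved that adversarial training can learn a ReLU generator whose hidden layers produce images of increasing resolution. Their theorem requires constant depth, because its analysis loses a polynomial factor in accuracy at every layer. We remove this restriction. Gradient descent ascent with an adaptive preconditioner learns such a generator with time and sample complexity polynomial in its width, its *depth* and the inverse error. We also replace their sparsity, correlation, anti-concentration and non-degeneracy conditions by one weaker condition, which permits $\sqrt{m\log m}$ of a patch's $m$ channels to be active instead of $m^{o(1)}$. At constant depth, ordinary projected descent ascent on one fixed objective suffices under one further condition of theirs. The main ingredient is a discriminator that learns a rectified Gaussian in total variation, in time polynomial in the *logarithm* of its condition number.

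# 1 Introduction

A generator has the *forward super-resolution* property if its $\ell$-th hidden layer determines, through a linear map, the image at the $\ell$-th resolution. Allen-Zhu and Li [1] introduced this property to explain how generative adversarial networks (GANs) can learn hierarchical distributions. It splits the learning task into one task per layer, so one might expect the cost to grow polynomially with the number of layers. Does it?

Existing results stop short of this.

- The theorem of [1] gives Wasserstein error $\varepsilon$ in time $\mathsf{poly}(d/\varepsilon)$, where $d$ is the patch dimension, for depth $L=O(1)$. Each layer must be learned $\mathsf{poly}(d/\varepsilon)$ times more accurately than the next [1, Remark G.11], so the bound is at least exponential in $L$.
- Jalal et al. [2] learn one-layer conditional ReLU models in total variation, and compose them when the hidden activations are revealed. They bound the sample complexity of maximum likelihood. We know of no polynomial time bound for that estimator when the covariance is unknown and ill-conditioned.
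- Efficient algorithms for one rectified or self-censored Gaussian layer [3, 4] estimate the covariance entry by entry. Their total variation guarantees use a number of samples quadratic in its condition number. Wu, Dimakis and Sanghavi [3] ask whether this dependence can be removed. In the model of [1] the covariance may be singular.

In this work we answer the question positively, under weaker distributional assumptions than those of [1]. Appendix A describes the origins of our tools.

## 1.1 Why Depth Is an Obstacle

Errors really can grow exponentially. Suppose two patches hold $s$ and $s'=\mathsf{ReLU}(s-\frac12)$ in each channel. The next layer can compute the same pair for the tent map $\mathsf{ReLU}(2s-4s')$. After $L$ layers, a perturbation of order $2^{-L}$ changes the output by a constant.

Every layer above the first is a deterministic function of the layer below, so it can be fitted to exponential accuracy on most inputs. The first layer is different: polynomially many samples determine its biases only to inverse polynomial accuracy. We therefore learn its law in *total variation*, which later layers cannot amplify. This requires matching a Gaussian at exponentially different scales, although each sample reveals only its positive coordinates and no activation pattern need occur twice.

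# 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Samples are exact. Running time counts real arithmetic operations, comparisons, Gaussian draws and symmetric eigendecompositions.

## 2.1 The Target Distribution

The model is that of [1]. Layer $\ell\in[L]$ has $d_\ell$ patches of $m_\ell\ge2$ channels, with code $S^\star_\ell=(S^\star_{\ell,j})_{j\in[d_\ell]}$. For $z\sim\mathcal N(0,I_{m_0})$,
$$S_1^\star=\mathsf{ReLU}(V_1^\star z-b_1^\star),\qquad S_\ell^\star=\mathsf{ReLU}(V^\star_\ell S^\star_{\ell-1}-b^\star_\ell),\qquad X^\star_{\ell,j}=W^\star_{\ell,j}S^\star_{\ell,j}\in\mathbb R^d .$$
Each $W^\star_{\ell,j}$ has orthonormal columns. Each patch above the first layer reads a known nonempty set of patches below it. The learner sees samples of $G^\star(z)=(X_1^\star,\dots,X_L^\star)$, and sees neither $z$ nor the codes.

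**Setting 2.1.** *A known $P\ge2$ bounds $d$, every width $d_\ell m_\ell$, and every $\|[V_\ell^\star,b_\ell^\star]\|_F$. The rows of $V_1^\star$ have norm at least $1/P$.*

**Assumption 2.2** (disjoint pairs). *Let $S,S'$ be independent copies of the code of any one patch. For every nonzero symmetric matrix $M$ with zero diagonal,*
$$\Pr\big[\langle S,S'\rangle=0\ \text{ and }\ S^\top MS'\ne0\big]\ge 1/P .$$

Codes are nonnegative, so $\langle S,S'\rangle=0$ means that their supports are disjoint. Taking $M=e_pe_q^\top+e_qe_p^\top$ shows that every neuron is active with probability at least $1/(2P)$.

**Proposition 2.3.**

*(a) Suppose Setting 2.1 and Assumptions 2.2 and B.1 of [1] hold, $d$ is large, and the codes have second moments at most $\mathsf{poly}(d)$. (The last condition is automatic for $L=O(1)$.) Then our setting and assumption hold with $P=\mathsf{poly}(d)$, even if the requirement $L=O(1)$ is dropped.*

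*(b) Suppose the $m$ channels of a patch are independent, each active with probability in $[\alpha_0,\alpha]$, where $\alpha\le\frac12$. Then the probability in Assumption 2.2 is at least $\alpha_0^2(1-\alpha^2)^m/4$. This is $1/\mathsf{poly}(m)$ when $\alpha_0\ge1/\mathsf{poly}(m)$ and $\alpha m=O(\sqrt{m\log m})$.*

## 2.2 Learner Network (Generator)

The learner $G$ is a ReLU network with the target's widths and connections. Let $n=d_1m_1$. We parameterize its first layer by the mean and covariance $\theta=(\mu,\Sigma)$ of the pre-activations, so that $S_1=\mathsf{ReLU}(\Sigma^{1/2}z+\mu)$. Such pairs carry the norm $\|\theta\|^2=\|\mu\|^2+\|\Sigma\|_F^2$.

## 2.3 Theorem Statement

A single parameter $Q$ controls accuracy. It is always at least a large absolute constant.

**Theorem 2.4** (main). *Under Setting 2.1 and Assumption 2.2, let $Q\ge\max\{2P^2,L\}$. Algorithms 1 and 2 use $Q^{O(1)}$ samples and time, with an exponent independent of $L$. With probability at least $1-2^{-Q}$ they output a generator $G$ for which some coupling of the latent variables satisfies*
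$$\Pr\big[\|G(z)-G^\star(z^\star)\|>2^{-Q}\big]\le 1/Q .$$
*If also $\mathbb E\|G^\star\|^4\le P^4$, then projecting the output of $G$ onto the ball of radius $PQ^{1/4}$ gives 2-Wasserstein error at most $4PQ^{-1/4}$.*

Thus Wasserstein error $\varepsilon$ costs $\mathsf{poly}(P,L,1/\varepsilon)$. At constant depth we can dispense with the preconditioner, using one more condition that is also assumed in [1].

**Theorem 2.5** (plain descent ascent). *Under Setting 2.1 and Assumption 2.2, let $Q\ge\max\{2P^2,L\}$. Suppose every two first-layer neurons are simultaneously active with probability at least $1/P$. Algorithms 1 and 3 use $Q^{O(L)}$ samples and time. Pad $z$ with unused coordinates to dimension $\max\{n,m_0\}$. With probability at least $1-2^{-Q}$, there is a matrix $U$ with orthonormal rows such that*
$$\Pr_z\big[\|G(z)-G^\star(Uz)\|>1/Q\big]\le1/Q .$$
*The Wasserstein conclusion of Theorem 2.4 holds as well.*

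Our first-layer result can be stated on its own. It concerns $Y^\circ\sim\mathcal N(\mu^\circ,\Sigma^\circ)$ in $\mathbb R^n$ with
$$n\le Q,\qquad \|(\mu^\circ,\Sigma^\circ)\|\le Q,\qquad \Sigma^\circ_{jj}\ge1/Q,\qquad \Pr[Y_j^\circ>0]\ge1/Q\quad(j\in[n]).\tag{2.1}$$
In Theorems 2.4 and 2.5, the vector $Y^\circ=V_1^\star z-b_1^\star$ satisfies (2.1).

**Theorem 2.6** (rectified Gaussians). *Assume (2.1) and $\Sigma^\circ\succeq2^{-Q}I$. From $Q^{O(1)}$ samples of $\mathsf{ReLU}(Y^\circ)$ and in time $Q^{O(1)}$, Algorithm 2 finds a rectified Gaussian within total variation $1/Q$ of their law, with probability at least $1-2^{-Q}$.*

# 3 Learning Algorithm

A spectral initialization recovers the output layers, after which the codes of real images can be read off. The remaining parameters form *blocks*: one for the first hidden layer, and one for each higher neuron. We write $\theta$ for the parameter of a block and $D\in[2,Q^2]$ for its dimension.

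Each block has a feature map $f(\theta)$, a function of the image whose weights are tied to the generator. The discriminator is $\langle u,f(\theta)\rangle$, and the objective is the sum over blocks of
$$\min_\theta\max_u\ \ \mathbb E_{\rm real}\langle u,f(\theta)\rangle-\mathbb E_{\rm fake}\langle u,f(\theta)\rangle-\tfrac12\|u\|^2 .\tag{3.1}$$
The features are designed so that the fake term vanishes. The generator receives its gradient through the tied weights.

Let $F(\theta)=\mathbb E_{\rm real}f(\theta)$, and let $\widehat F$ be the average over a fresh minibatch of size $N$. One ascent step of size one sets $u=\widehat F(\theta)$. We use the parameters
$$\sigma=Q^{-6},\qquad \tau=2Q\sigma,\qquad N=\lceil\beta^{-9}\rceil,$$
together with a tolerance $\beta$ and a noise level $t$ specified in Section 3.4.

## 3.1 Learn the Output Layer

**Algorithm 1** (initialization, for each patch)

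1. Draw $\lceil Q^4\rceil$ independent pairs $(X,X')$ of real patches. Let $\mathcal U$ be the span of all these patches.
2. Compute the space of symmetric operators $H$ on $\mathcal U$ such that $X^\top HX'=0$ for every drawn pair with $\langle X,X'\rangle=0$.
3. Diagonalize a Gaussian random element of this space. Output its unit eigenvectors, each signed to have positive inner product with the sum of the samples.

## 3.2 Learn the First Hidden Layer

Draw independent $\zeta,\xi\sim\mathcal N(0,I_n)$ and put
$$Y=Y^\circ+\sqrt t\,\zeta,\qquad Z=Y+\sigma\xi,\qquad A=\{j:Z_j>\tau\}.$$
Then $Y$ is Gaussian with parameter $\theta^\star=(\mu^\star,\Sigma^\star):=(\mu^\circ,\Sigma^\circ+tI)$, which is the target of this block. For fake data, $Y$ is the generator's pre-activation.

The features depend only on $(A,Y_A,\xi)$. The algorithm computes these with $\mathsf{ReLU}(Y^\circ)$ in place of $Y^\circ$. This makes no difference if all coordinates of $\zeta$ and $\xi$ are at most $Q$ in absolute value, because then no $j$ with $Y_j^\circ\le0$ enters $A$ in either version. We analyze the version defined through $Y^\circ$.

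**Definition 3.1.** A *frame* consists of a point $\theta_0=(\mu_0,\Sigma_0)$, directions $\delta_i=(a_i,\Delta_i)$ for $i\in[D]$, and a matrix $C\succ0$. Write $\theta_k=\theta_0+\delta_k$ and $\mathcal V=\{\sum_iv_i\delta_i:\|v\|\le Q^3\}$. The frame is *valid* if
$$\|C\|\le Q^5,\qquad \pm\Sigma_0,\ \pm\Delta_i,\ a_ia_i^\top\preceq C,\qquad \theta^\star-\theta_0\in\mathcal V .$$

The frame is held fixed when we differentiate. Let $K_A$ be $(C_{AA})^{-1}$ padded with zeros, and define
$$r_\theta=Y-\mu-\Sigma\xi/\sigma,\qquad \Gamma(\theta,\theta')=r_\theta r_{\theta'}^\top-\Sigma-\Sigma\Sigma'/\sigma^2 .$$
The features, for $i\in[D]$ and $0\le k\le D$, are
$$f_i(\theta)=a_i^\top K_Ar_\theta,\qquad f_{ik}(\theta)=\big\langle K_A\Delta_iK_A,\ \Gamma(\theta,\theta_k)\big\rangle .$$
They are affine in $\theta$. We measure vectors and matrices in the relative seminorms
$$\|a\|_A=\|K_A^{1/2}a\|,\qquad \|\Delta\|_A=\|K_A^{1/2}\Delta K_A^{1/2}\|_F .$$

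**Intuition.** The observed coordinates of $Y$ are biased, since they were selected for being positive. At the true parameter, the correction $\Sigma\xi/\sigma$ makes the residual independent of $Z$, and hence of the selection. The features test whether the residual has the right mean and covariance.

## 3.3 Learn Higher Hidden Layers

Fix a higher neuron. Let $y$ be its value in a sample, and let $x$ be its input in that sample with $-1$ appended. On real data $y=\mathsf{ReLU}(\langle\theta^\star,x\rangle)$, where $\theta^\star$ lists its true weights and bias. Its single feature is
$$f(\theta)=\frac1{\|x\|}\begin{cases}|\langle\theta,x\rangle-y|&\text{if }y>0,\\ \mathsf{ReLU}(\langle\theta,x\rangle)&\text{if }y=0.\end{cases}$$
This function is convex and 1-Lipschitz, and it vanishes on data generated with $\theta$. It satisfies $|\mathsf{ReLU}(\langle\theta,x\rangle)-y|\le f(\theta)\|x\|$. Gradients of $f$ mean subgradients.

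## 3.4 Final Algorithm

Let $c$ be a large absolute constant. All blocks can be trained in parallel. The preconditioner $B$ follows the space-dilation, or ellipsoid, rule [5, 6].

**Algorithm 2** (preconditioned descent ascent, for each block)

Set $\beta=Q^{-c}$, $t=2^{-Q^2}$ and $\rho=t^2$. Let $\mathcal K=\{\|\theta\|\le2Q\}$, intersected with $\{\Sigma\succeq tI/2\}$ for the first layer. Start from $\theta=0$ and $B=2Q\cdot I_D$, and repeat the following.

1. *Constraints.* Set $\delta_i=Be_i/(2D)$. If some point $p=\theta\pm\delta_i$ lies outside $\mathcal K$, take $g\neq0$ with $\langle g,\theta'\rangle\le\langle g,p\rangle$ for all $\theta'\in\mathcal K$, and go to step 4. (Either $g=p$ works, or $g=(0,-vv^\top)$ for a bottom eigenvector $v$ of the matrix part of $p$.)
2. *Neuron block.* Set $u=\widehat F(\theta)$. If $u\le\rho$, stop. Otherwise set $g=u\nabla\widehat F(\theta)$.
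3. *First-layer block.* Use the frame $\theta_0=\theta$, $(\delta_i)$, $C=\Sigma+\sum_ia_ia_i^\top$. Let $u$ be the longest of $\widehat F(\theta_0),\dots,\widehat F(\theta_D)$.
   - (a) If $\|u\|>\beta^4$, choose its sign so that $\langle u,\widehat F(\theta)\rangle\ge0$. Set $g=\nabla_\theta\langle u,\widehat F(\theta)\rangle$.
   - (b) Otherwise, for $j\ne k$, let $q_{jk}$ be the frequency of $\{j,k\}\subseteq A$ in $N$ real samples minus its frequency in $N$ fake samples. If some $|q_{jk}|>\sqrt\beta$, set $g=-\operatorname{sign}(q_{jk})\,(0,e_je_k^\top+e_ke_j^\top)$. If there is no such pair, stop.
4. *Descent.* With $v=B^\top g/\|B^\top g\|$, set
$$\theta\leftarrow\theta-\frac{Bv}{2D+2},\qquad B\leftarrow B\big(\lambda_1vv^\top+\lambda_2(I-vv^\top)\big),\qquad \lambda_1=\frac{2D+1}{2D+2},\quad \lambda_2^2=\frac{D^2-1/4}{D^2-1}.$$

**Algorithm 3** (plain descent ascent, for each block)

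Set $\beta=Q^{-cL}$ and $t=0$. Fix the frame with $\theta_0=0$, $C=I$ and $(\delta_i)$ an orthonormal basis. Start from $\theta=0$, and repeat the following.

1. Set $u=\widehat F(\theta)$. If $\|u\|\le\beta^4$, stop.
2. Set $\theta\leftarrow\theta-\beta\nabla_\theta\langle u,\widehat F(\theta)\rangle$. For the first layer, project onto $\{\Sigma\succeq0\}$.

# 4 Main Theorem and High-Level Proof Plan

Write $x\lesssim y$ if $x\le Q^{c_0}y$ for an absolute constant $c_0$ that does not depend on $\beta$, $t$ or $c$. We choose $c$ last. "W.h.p." means with probability at least $1-2^{-2Q}$. The proof rests on four lemmas.

**Lemma C.1** (output layers). *W.h.p., Algorithm 1 returns exactly the columns of every $W^\star_{\ell,j}$, in some order.*

Relabeling the target's channels does not change $G^\star$. We may therefore assume that the true codes of all later samples are known.

**Lemma E.1** (first layer). *Under (2.1), w.h.p. Algorithm 2 stops after $Q^{O(1)}$ rounds, and the rectified Gaussians with parameters $\theta$ and $\theta^\star$ are within total variation $Q^{-2}$.*

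This is the central step. We show that a small discriminator response forces a small relative error on typical active sets. We then convert that error into total variation by interpolating between the two Gaussians.

**Lemma F.1** (higher neurons). *W.h.p., for every higher neuron, Algorithm 2 stops after $Q^{O(1)}$ rounds with $\|\theta\|\le2Q$ and $\Pr_{\rm real}[f(\theta)>N\rho]\le Q^{-4}$.*

**Lemma F.2** (composition). *Suppose the output layers are exact, and every higher neuron has $\|\theta\|\le 2Q$ and $\Pr_{\rm real}[f(\theta)>\lambda]\le Q^{-4}$. Any coupling with $\Pr[\|S_1-S_1^\star\|>\lambda]\le2Q^{-2}$ then satisfies $\Pr[\|G-G^\star\|>Q^{2L+2}\lambda]\le1/Q$.*

*Proof of Theorem 2.4.* By Lemma E.1, we can couple $z$ with $(z^\star,\zeta)$ so that $S_1=\mathsf{ReLU}(Y^\circ+\sqrt t\zeta)$ except with probability $Q^{-2}$. Lemma F.2 then applies with $\lambda=Q^2\sqrt t\ge N\rho$. Since $L\le Q$, we have $Q^{2L+4}2^{-Q^2/2}\le2^{-Q}$.

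Let $\Pi$ be the projection onto the ball of radius $R=PQ^{1/4}$. Under this coupling,
$$\|\Pi G-G^\star\|_{L^2}\le\|\Pi G-\Pi G^\star\|_{L^2}+\|\Pi G^\star-G^\star\|_{L^2}\le\frac1Q+\frac{2R}{\sqrt Q}+\frac{P^2}{R}\le4PQ^{-1/4}.\tag{4.1}$$
∎

*Proof of Theorem 2.6.* By Pinsker's inequality, $Y$ and $Y^\circ$ are within total variation $O(\sqrt n\,2^Qt)$. Apply Lemma E.1. ∎

Theorem 2.5 is proved in Appendix G.

# 5 Discussion

Depth is not a computational barrier to forward super-resolution. Theorem 2.5 also bears on two questions in [1, Section 5], since it trains all hidden layers at once, on one objective, with one ascent step per descent step. Several limitations remain.

- **The optimizer.** Theorem 2.4 uses a full-matrix preconditioner and a whitened discriminator. We do not know whether plain descent ascent can be polynomial in $L$.
- **The discriminator.** As in [1], it is designed for the analysis. Unlike [1], we differentiate through its tied weights, and we leave the output layers entirely to the spectral step.
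- **Pointwise guarantees.** The theorem of [1] also states a bound under a linear coupling $z^\star=Uz$, with superpolynomially small exceptional probability. Our exceptional probability is any prescribed inverse polynomial. The coupling in Theorem 2.4 need not be linear.
- **Noise.** We work with exact, realizable data in real arithmetic. We make no claim about bit complexity or agnostic learning.

# Appendix I: Some Missing Details

## A More on Related Works

The model and the plan of decoding each layer come from [1]. So do the ideas of matching pairwise statistics in the first layer and of moving its covariance along a straight line. Composing layers in total variation appears in [2]. Descent ascent for one-layer generators is analyzed in [7, 8]. Without structural assumptions, one hidden layer is already hard for statistical query algorithms [9].

Detecting shared dictionary elements through inner products is due to [10, 11]. We use the orthogonal pairs as linear equations, and diagonalize a random solution as in Jennrich's algorithm. Our first-layer discriminator is a Stein discrepancy [12, 13]. Splitting a Gaussian into independent parts by adding noise is standard in selective inference [14]. The interpolation formula is Price's theorem [15]. Lemma D.1 is the classical shallow-cut ellipsoid bound [6], and its use for single neurons follows the mistake-bound argument of [16].

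## B Proof of Proposition 2.3

**(a)** Fix a patch with $m$ channels. The assumptions of [1] give $K=m^{o(1)}$ such that:

- $\|S\|_0,\|S\|_\infty\le K$ except with probability $d^{-\omega(1)}$;
- $\Pr[S_p>0]\le K/m$, and $\Pr[S_p>0,S_q>0]\le K/m^2$ for $p\ne q$;
- the least singular value of $\mathbb E[\mathbf 1_{S>0}S^\top]$ is at least $m^{-1.15}$.

Replace $S$ by zero on the exceptional event. This can only decrease the probability in Assumption 2.2. By Cauchy–Schwarz and the moment bound, the singular value stays above $m^{-1.15}/2$.

For a unit vector $w$, sparsity gives $\mathbb E\langle w,\mathbf 1_{S>0}\rangle^2\le K^2/m$. Cauchy–Schwarz then yields $\Lambda:=\mathbb E SS^\top\succeq m^{-1.3}I/(4K^2)$. For symmetric $M$ with zero diagonal and $\|M\|_F=1$, it follows that
$$\mathbb E(S^\top MS')^2=\operatorname{tr}(M\Lambda M\Lambda)\ge m^{-2.6}/(16K^4).$$
On the other hand,
$$(S^\top MS')^2\le K^6\sum_{p\ne q}M_{pq}^2\mathbf 1\{S_p>0,S'_q>0\}\le K^6 .$$
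For $p\ne q$, a union bound over a common active channel gives
$$\Pr[S_p>0,\ S_q'>0,\ \langle S,S'\rangle>0]\le2\cdot\frac Km\cdot\frac K{m^2}+m\cdot\frac{K^2}{m^4}=\frac{3K^2}{m^3}.$$
Overlapping pairs thus contribute at most $3K^8m^{-3}$ to the expectation, and disjoint pairs contribute at least $m^{-2.6-o(1)}$. Dividing by $K^6$, the required probability is at least $m^{-3}$.

It remains to check Setting 2.1. The first-layer bounds are [1, Fact F.20], and the higher weight bounds are assumed in [1]. The weighted input of a higher neuron is at most $\mathsf{poly}(d)$ in absolute value, except with probability $d^{-\omega(1)}$. The neuron is inactive at least half the time, so its bias is at least $-\mathsf{poly}(d)$. This already gives the moment bound when $L=O(1)$. By the bound just proved, it is active with probability at least $m^{-3}/2$, so its bias is at most $\mathsf{poly}(d)$.

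**(b)** Choose $p,q$ with $M_{pq}\ne0$. With probability at least $(1-\alpha^2)^m/4$, the supports are disjoint outside $\{p,q\}$ and $S_q=S_p'=0$. Condition on such values of all variables except $S_p$ and $S_q'$. Then $\langle S,S'\rangle=0$, and
$$S^\top MS'=(M_{pq}S_q'+c_1)S_p+c_2S'_q+c_3$$
for constants $c_i$. Each of $S_p,S_q'$ avoids any given value with probability at least $\alpha_0$. Hence the expression is nonzero with probability at least $\alpha_0^2$. ∎

# Appendix II: Complete Proofs

## C Output Layer Initialization

*Proof of Lemma C.1.* Since $\langle X,X'\rangle=\langle S,S'\rangle$, the pairs used in step 2 have disjoint supports. Let $\mathcal M$ be the space of symmetric $m\times m$ matrices with $S^\top MS'=0$ on all these pairs. It contains the diagonal matrices.

Reveal the pairs one at a time. While a nonzero solution with zero diagonal remains, the next pair lowers the dimension with probability at least $1/P$. At most $m^2$ such drops are needed. Thus $\mathcal M$ consists exactly of the diagonal matrices, except with probability $m^2\exp(-\lfloor Q^4/m^2\rfloor/P)\le e^{-Q^2}$.

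In that case the sampled codes span $\mathbb R^m$. Indeed, suppose $v$ were orthogonal to all of them, with $v_p\neq0$. For $q\ne p$, the matrix $ve_q^\top+e_qv^\top$ would be a non-diagonal element of $\mathcal M$.

Step 2 therefore computes $\{W^\star\operatorname{diag}(\lambda)W^{\star\top}:\lambda\in\mathbb R^m\}$. A random element has distinct eigenvalues on $\mathcal U$ almost surely. Every coordinate of the sum of the codes is positive, so the signs are correct. Take a union bound over at most $Q^2$ patches. ∎

## D The Preconditioned Update

Let $\mathcal E=\{\theta+Bx:\|x\|\le1\}$, and let $\mathcal B\subseteq\mathcal K$ be the ball of radius $\rho$ around $\theta^\star$. Initially $\mathcal B\subseteq\mathcal E$. Call $g\ne0$ *safe* if
$$\langle g,\theta'-\theta\rangle\le\|B^\top g\|/(2D)\quad\text{for all }\theta'\in\mathcal B .$$
Step 1 always gives a safe direction, because $|\langle g,\delta_i\rangle|\le\|B^\top g\|/(2D)$.

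**Lemma D.1.** *As long as all directions are safe, $\mathcal B\subseteq\mathcal E$, and there are at most $8D(D+1)\ln(2Q/\rho)=O(Q^6)$ updates.*

*Proof.* A point $\theta+Bx\in\mathcal B$ has $\|x\|\le1$ and $x_1:=\langle v,x\rangle\in[-1,\frac1{2D}]$. It lies in the new ellipsoid if
$$\big(x_1+\tfrac1{2D+2}\big)^2/\lambda_1^2+(1-x_1^2)/\lambda_2^2\le1 .$$
The left side is convex in $x_1$ and equals $1$ at both endpoints, so this holds. The volume is multiplied by
$$\lambda_1\lambda_2^{D-1}\le\exp\Big(-\frac1{2(D+1)}+\frac3{8(D+1)}\Big)=e^{-1/(8(D+1))},$$
and it cannot fall below the volume of $\mathcal B$. ∎

## E Learning the First Hidden Layer

Suppose $\mathcal B\subseteq\mathcal E$ and step 3 is reached. Then the frame is valid. Indeed, $\theta\pm\delta_i\in\mathcal K$ gives $\pm\Delta_i\preceq\Sigma$, $\Sigma\succeq tI/2$ and $\|C\|\le2Q+4DQ^2$. Also $\theta^\star-\theta=\sum_i v_i\delta_i$ with $\|v\|\le2D$. Sections E.1 and E.2 apply to any valid frame.

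### E.1 Sampling Error

Write $Y=\mu^\star+(\Sigma^\star)^{1/2}\omega$ with $\omega$ standard Gaussian. Consider $\theta'\in\theta^\star+2\mathcal V$, a set that contains every $\theta_k$. Validity gives
$$\|C^{-1/2}(\mu'-\mu^\star)\|\lesssim1,\qquad \|C^{-1/2}\Sigma'C^{-1/2}\|\lesssim1,\qquad\text{and hence}\qquad\|C^{-1/2}\Sigma'\|\lesssim1 .$$
If $C\succeq tI/2$, the same bounds hold whenever $\|\theta'-\theta^\star\|\le t$. In both cases $\|C^{-1/2}r_{\theta'}\|\lesssim1+\|\omega\|+\|\xi\|$. Since $K_A\preceq C^{-1}$,
$$\|f(\theta')\|\lesssim1+\|\omega\|^2+\|\xi\|^2 .\tag{E.1}$$
This bound does not involve the condition number of $C$.

The features therefore have sub-exponential norm $\lesssim1$. By Gaussian tail bounds and the inequalities of Bernstein and Hoeffding, the following hold in a given round except with probability $e^{-Q^2/4}$:

- every sampled coordinate of $\omega,\zeta,\xi$ is at most $Q$ in absolute value;
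- $\|\widehat F-F\|\le\beta^4/(20D)$ at $\theta^\star$, at every $\theta_k$, and at the current iterate;
- each $q_{jk}$ is within $\beta$ of its expectation.

We assume these events in every round. The bounds on the number of rounds justify the union bound.

### E.2 What the Discriminator Certifies

For $\varsigma\in\{\sigma,\sigma/\sqrt2\}$, let $\psi(x)=\Phi((x-\tau)/\varsigma)$, where $\Phi$ is the standard normal distribution function. Put
$$\pi_A(y)=\prod_{j\in A}\psi(y_j)\prod_{j\notin A}(1-\psi(y_j)).$$
This is the probability that $A$ is the set of coordinates of $y+\varsigma\xi$ above $\tau$.

We have $\|a\|_A=\max\{\langle w,a\rangle:\operatorname{supp}w\subseteq A,\ w^\top Cw\le1\}$. So $\|a\|_A$ increases with $A$. Moreover, for $j\in A$,
$$|a_j|\le\sqrt{C_{jj}}\,\|a\|_A,\qquad\|\Delta e_j\|_A\le\sqrt{C_{jj}}\,\|\Delta\|_A .\tag{E.2}$$
The next claim controls correlations with *unobserved* coordinates.

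**Claim E.2.** *For every $y$ and every symmetric $\Delta$,*
$$\sum_j\sum_A|\partial_j\pi_A(y)|\,\|\Delta e_j\|_A\lesssim\Big(\sum_A\pi_A(y)\|\Delta\|_A^2\Big)^{1/2}.$$

*Proof.* If $j\notin A$, then $\partial_j\pi_A=-\partial_j\pi_{A\cup\{j\}}\le0$. By monotonicity and (E.2), the inner sum is at most
$$2\sqrt{C_{jj}}\sum_{A\ni j}\partial_j\pi_A(y)\|\Delta\|_A=\frac{2\sqrt{C_{jj}}}{\varsigma}\,\mathbb E_\xi\big[\xi_j\mathbf 1_{j\in A}\|\Delta\|_A\big].$$
On the right, $A$ is the random set determined by $y+\varsigma\xi$, and the equality comes from differentiating the Gaussian density. Apply Cauchy–Schwarz and sum over $j$. ∎

**Claim E.3.** *We have $F(\theta^\star)=0$. For $\delta=(a,\Delta)\in\mathcal V$ and $\varphi=\|F(\theta^\star-\delta)\|$,*
$$\mathbb E\|\Delta\|_A^2\lesssim\varphi,\qquad\mathbb E\|a\|_A^2\lesssim\varphi+\sqrt\varphi .$$

*Proof.* Let $r^\star=r_{\theta^\star}$. It is a centered Gaussian vector with $\operatorname{Cov}(r^\star,Z)=\Sigma^\star-\Sigma^\star=0$, so it is independent of $Z$. By joint Gaussianity, for every $\theta'$,
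$$\mathbb E[r^\star r_{\theta'}^\top\mid Z]=\operatorname{Cov}(r^\star,r_{\theta'})=\Sigma^\star+\Sigma^\star\Sigma'/\sigma^2 .$$
This identity and its transpose give
$$\mathbb E[\Gamma(\theta^\star,\theta')\mid Z]=0,\qquad\mathbb E[\Gamma(\theta',\theta^\star)\mid Z]=\Sigma^\star-\Sigma' .\tag{E.3}$$
Since $A$ is a function of $Z$, we get $F(\theta^\star)=0$. The same computation shows that the fake term in (3.1) vanishes.

Write $\delta=\sum_iv_i\delta_i$ and $\theta^\star=\sum_{k=0}^Dw_k\theta_k$, with $\sum_kw_k=1$ and $\|v\|,\|w\|\lesssim1$. As $\Gamma$ is affine in its second argument, (E.3) gives
$$\sum_{i,k}v_iw_kF_{ik}(\theta^\star-\delta)=\mathbb E\big\langle K_A\Delta K_A,\Gamma(\theta^\star-\delta,\theta^\star)\big\rangle=\mathbb E\|\Delta\|_A^2 .$$
This proves the first bound. Next, $r_{\theta^\star-\delta}=r^\star+a+\Delta\xi/\sigma$. Taking $\varsigma=\sigma$,
$$\sum_iv_iF_i(\theta^\star-\delta)=\mathbb E\|a\|_A^2+\sum_{j,A}\mathbb E[\partial_j\pi_A(Y)]\;a^\top K_A\Delta e_j .$$
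Validity gives $\|a\|_A\lesssim1$ for all $A$. By Claim E.2 and Jensen's inequality, the last sum has absolute value $\lesssim(\mathbb E\|\Delta\|_A^2)^{1/2}\lesssim\sqrt\varphi$. ∎

### E.3 Every Update Is Safe

**Step 3(a).** Rescale $u$ to unit length, which does not change the update. The affine function $T=\langle u,\widehat F\rangle$ has gradient $g$ and satisfies
$$T(\theta)\ge0,\qquad |T(\theta^\star)|\le\beta^4/(20D),\qquad |T(\theta_k)|>\beta^4\ \text{ for some }k.$$
Both $\theta_k$ and $\theta^\star$ lie in $\mathcal E$, so $2\|B^\top g\|\ge0.9\beta^4$. By (E.1), $|T|\lesssim1$ on the ball of radius $t$ around $\theta^\star$, so $\rho\|g\|\lesssim\rho/t=t$. For $\theta'\in\mathcal B$ we conclude that
$$\langle g,\theta'-\theta\rangle\le T(\theta^\star)+\rho\|g\|\le\beta^4/(10D)\le\|B^\top g\|/(2D).$$

**Step 3(b).** Here $\|F(\theta_k)\|\le2\beta^4$ for all $k$. Since $F$ is affine and vanishes at $\theta^\star$,
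$$F\Big(\theta^\star-\sum_iv_i\delta_i\Big)=-\sum_iv_i\big(F(\theta_i)-F(\theta_0)\big).$$
So Claim E.3 applies throughout $\mathcal V$ with $\varphi\lesssim\beta^4$. From now on let $(a,\Delta)=\theta^\star-\theta$, and put
$$\operatorname{err}(A)=\|a\|_A^2+\|\Delta\|_A^2+\sum_i\|a_i\|_A^2 .$$
Applying the claim to $(a,\Delta)$ and to each $\delta_i$, and using validity,
$$\mathbb E\operatorname{err}(A)\lesssim\beta^2,\qquad \max_A\operatorname{err}(A)\lesssim1 .\tag{E.4}$$

For any Gaussian $Y$ whose coordinate variances are at least $1/(2Q)$,
$$\Pr\big[A\ne\{j:Y_j>0\}\big]\le\sum_j\big(\Pr[|Y_j|\le2\tau]+\Pr[\sigma|\xi_j|>\tau]\big)\le Q^{-3}.\tag{E.5}$$
With (2.1), this gives $\Pr[j\in A]\ge1/(2Q)$ on real data. Hence (E.2) and (E.4) imply
$$|a_j|,\ |\Delta_{jj}|\lesssim\beta\quad\text{for all }j.\tag{E.6}$$

For $s\in[0,1]$, let $Y_s$ be Gaussian with parameter $\theta+s(a,\Delta)$ and covariance $\Sigma_s=\Sigma+s\Delta$. Thus $s=0$ is fake and $s=1$ is real. We write $\mathbb E_s$ when $A$ is formed from $Y_s$. For smooth bounded $H$ with bounded derivatives, differentiating the Gaussian density and integrating by parts gives
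$$\frac{d}{ds}\mathbb EH(Y_s)=\mathbb E\,\mathcal LH(Y_s),\qquad \mathcal L=\langle a,\nabla\rangle+\tfrac12\langle\Delta,\nabla^2\rangle .\tag{E.7}$$
From here on $\varsigma=\sigma/\sqrt2$. Split $\sigma\xi=\varsigma\xi'+\varsigma\xi''$ with independent standard Gaussians $\xi',\xi''$, and put $Y_s'=Y_s+\varsigma\xi'$. Given $(Y_s,\xi')$, the set $A$ has law $\pi_A(Y'_s)$.

For $j\ne k$, apply (E.7) to $\psi(y_j+\varsigma\xi'_j)\psi(y_k+\varsigma\xi_k')$ and average over $\xi'$. By (E.6),
$$|q_{jk}-\Delta_{jk}I_{jk}|\lesssim\beta,\qquad I_{jk}:=\int_0^1\mathbb E\big[\psi'(Y'_{s,j})\psi'(Y'_{s,k})\big]ds\in[0,\varsigma^{-2}].\tag{E.8}$$
If $|q_{jk}|>\sqrt\beta$, then $\Delta_{jk}$ has the sign of $q_{jk}$, and $|\Delta_{jk}|\ge\varsigma^2\sqrt\beta/2$. For $\theta'\in\mathcal B$ we get $\langle g,\theta'-\theta\rangle\le-2|\Delta_{jk}|+\sqrt2\rho<0$. So this direction is safe too.

By Lemma D.1, the algorithm stops after $O(Q^6)$ rounds.

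### E.4 Proof of Lemma E.1: From Moments to Total Variation

We keep the notation of step 3(b), now at the final iterate.

**The active sets have nearly the same law.** By (E.8), $|\Delta_{jk}|I_{jk}\le2\sqrt\beta$ for $j\ne k$. The product form of $\pi_A$ gives
$$\sum_A|\partial_j\pi_A|=2\psi'(y_j),\qquad\sum_A|\partial_j^2\pi_A|=2|\psi''(y_j)|,\qquad\sum_A|\partial_j\partial_k\pi_A|=4\psi'(y_j)\psi'(y_k).$$
Together with (E.6), this yields
$$\int_0^1\sum_A\mathbb E\,|\mathcal L\pi_A(Y_s')|\,ds\lesssim\sqrt\beta .\tag{E.9}$$
By (E.7), the left side bounds the $\ell_1$ distance between the laws of $A$ at any two values of $s$. So (E.4) gives
$$\mathbb E_s\operatorname{err}(A)\lesssim\sqrt\beta\qquad\text{for all }s\in[0,1].\tag{E.10}$$

**The observed coordinates retain enough noise.** Call $A$ *good* if $\operatorname{err}(A)\le1/16$. Since $\Sigma_s=C-\sum_ia_ia_i^\top+s\Delta$, a good $A$ satisfies
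$$(\Sigma_s)_{AA}\succeq\big(1-\tfrac1{16}-\tfrac14\big)C_{AA}\succeq C_{AA}/2 .$$
Conditionally on $Y_s'$, the vector $Y_s$ is Gaussian with covariance
$$\varsigma^2\Sigma_s(\Sigma_s+\varsigma^2I)^{-1}\succeq\frac{\varsigma^2}{2Q+\varsigma^2}\,\Sigma_s .$$
For good $A$, its $A\times A$ block is therefore at least $\kappa^2C_{AA}$, where $1/\kappa\lesssim1$.

Let $h$ be smooth and compactly supported, with $|h|\le1$. Let $h_A(y)$ be $h$ evaluated at $y$ with the coordinates outside $A$ set to zero. We integrate by parts in the coordinates $A$ under the conditional law. For good $A$ and any vector $w$, this gives
$$\big|\mathbb E[\langle w,\nabla h_A(Y_s)\rangle\mid Y_s']\big|\le\frac{\|w\|_A}\kappa,\qquad\big|\mathbb E[\langle\Delta,\nabla^2h_A(Y_s)\rangle\mid Y'_s]\big|\le\frac{\sqrt2\,\|\Delta\|_A}{\kappa^2}.\tag{E.11}$$
The second bound uses $\operatorname{Var}(\omega^\top M\omega)=2\|M\|_F^2$ for symmetric $M$ and standard Gaussian $\omega$.

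**Interpolation.** Define $J(s)=\sum_{A\text{ good}}\mathbb E[\pi_A(Y_s')h_A(Y_s)]$. By (E.7) and the product rule,
$$J'(s)=\sum_{A\text{ good}}\mathbb E\Big[h_A\,\mathcal L\pi_A+\pi_A\,\mathcal Lh_A+\sum_j\partial_j\pi_A\,\langle\Delta e_j,\nabla h_A\rangle\Big].$$
The integral of the first term is bounded by (E.9). For the other two, condition on $Y_s'$ and use (E.11), followed by Claim E.2 for the third. Both have absolute value $\lesssim(\mathbb E_s\operatorname{err}(A))^{1/2}$. By (E.10),
$$|J(1)-J(0)|\lesssim\beta^{1/4}.$$

Finally, $J(s)=\mathbb E_s[\mathbf 1_{A\text{ good}}\,h_A(Y_s)]$. By (E.6), the bound (E.5) applies at both endpoints. Markov's inequality gives
$$|J(s)-\mathbb Eh(\mathsf{ReLU}(Y_s))|\le16\,\mathbb E_s\operatorname{err}(A)+2Q^{-3}\qquad(s=0,1).$$
For large $c$ we obtain $|\mathbb Eh(\mathsf{ReLU}(Y_0))-\mathbb Eh(\mathsf{ReLU}(Y_1))|\le5Q^{-3}$. The supremum of the left side over $h$ is twice the total variation distance. ∎

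## F Learning Other Hidden Layers

*Proof of Lemma F.1.* The function $\widehat F$ is convex and 1-Lipschitz, and vanishes at $\theta^\star$. If $\widehat F(\theta)>\rho$, then for $\theta'\in\mathcal B$,
$$\langle\nabla\widehat F(\theta),\theta'-\theta\rangle\le\widehat F(\theta')-\widehat F(\theta)<0 .$$
So every direction is safe, and Lemma D.1 bounds the number of rounds.

At the stopping round, $\theta\in\mathcal K$ and every sample in the minibatch has $f(\theta)\le N\rho$. If $\Pr[f(\theta)>N\rho]>Q^{-4}$, a fresh minibatch has this property with probability at most $e^{-N/Q^4}$. Take a union bound over rounds and neurons. ∎

*Proof of Lemma F.2.* There are at most $Q^2$ neurons, and $\mathbb E\|S_1^\star\|^2\le P^2\le Q$. So, except with probability $4Q^{-2}\le1/Q$, all of the following hold: $\|S_1-S_1^\star\|\le\lambda$, $\|S_1^\star\|\le Q^2$, and every neuron has $f(\theta)\le\lambda$ on the real sample.

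On this event $1+\|S_\ell^\star\|\le Q^{\ell+2}$ by induction. Each learned matrix $V_\ell$ has norm at most $2Q\sqrt P\le Q^2$. Let $\varepsilon_\ell=\|S_\ell-S_\ell^\star\|$. Comparing both codes with $\mathsf{ReLU}(V_\ell S^\star_{\ell-1}-b_\ell)$ gives
$$\varepsilon_\ell\le Q^2\varepsilon_{\ell-1}+Q^{\ell+2}\lambda,\qquad\text{so}\qquad\varepsilon_\ell\le\ell Q^{2\ell}\lambda .$$
The output layers are isometries, so $\|G-G^\star\|\le\sum_\ell\varepsilon_\ell\le Q^{2L+2}\lambda$. ∎

## G Proof of Theorem 2.5

The fixed frame of Algorithm 3 is valid, and $\mathcal V$ is the ball of radius $Q^3$. We show by induction that $\|\theta-\theta^\star\|\le Q$ in every block. Section E.1 then applies to each first-layer iterate. For a neuron block we have $0\le f\le Q$, so Hoeffding's inequality gives the same bound on $|\widehat F-F|$.

**Convergence.** Suppose $\|u\|>\beta^4$, and let $g=\nabla_\theta\langle u,\widehat F(\theta)\rangle$. The function $\langle u,\widehat F\rangle$ is affine for the first layer and convex for a neuron. Hence
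$$\langle g,\theta-\theta^\star\rangle\ge\langle u,\widehat F(\theta)-\widehat F(\theta^\star)\rangle\ge\|u\|^2/2 .$$
Also $\|g\|\lesssim\|u\|$, by (E.1) on the unit ball around $\theta^\star$ or by the Lipschitz bound. So $\beta\|g\|^2\le\|u\|^2/2$. Projection does not increase the distance to $\theta^\star$. Each round therefore decreases $\|\theta-\theta^\star\|^2$ by at least $\beta^9/2$. This proves the induction, and the block stops within $2Q^2\beta^{-9}$ updates with $\|F(\theta)\|\le2\beta^4$.

**Accuracy.** Set $\lambda=\beta^{1/3}$. For a neuron, $\|\theta\|\le2Q$, and Markov's inequality gives $\Pr[f(\theta)>\lambda]\le Q^{-4}$.

For the first layer, the pair condition and (E.5) give $\Pr[j,k\in A]\ge1/Q$ for all $j,k$. Claim E.3 with $C=I$ then gives $\|\theta-\theta^\star\|\lesssim\beta$. Consequently
$$\|\Sigma^{1/2}-(\Sigma^\star)^{1/2}\|\le\|\Sigma-\Sigma^\star\|^{1/2}\lesssim\sqrt\beta .$$
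Since $V_1^\star V_1^{\star\top}=\Sigma^\star$, there is a matrix $U$ with orthonormal rows such that $V_1^\star U=[(\Sigma^\star)^{1/2},0]$. It follows that $\Pr[\|S_1(z)-S_1^\star(Uz)\|>\lambda]\le Q^{-2}$.

Lemma F.2 now gives the pointwise bound, because $Q^{2L+2}\lambda\le1/Q$ for large $c$. The Wasserstein bound is (4.1). ∎
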